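# A Direct Proof of the Derivative Formula for Ncut Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a spectral graph cut by gradient descent requires differentiating an eigenvector with respect to the graph weights. Cour and Shi proved that a simple Normalized Cut eigenpair is a $C^\infty$ function of the weights, and gave its derivative in closed form. The standard proofs of such results construct a local branch of eigenpairs, by the implicit function theorem or by a contour integral, and this branch must then be matched with the eigenpair of interest. We prove the full theorem without constructing a branch. The vector that fixes the sign of the eigenvector also gives a formula for it in terms of the eigenvalue, valid on the whole domain. An exact difference quotient then gives the derivative of the eigenvalue in terms of the eigenvector, and smoothness follows by induction. Only linear algebra up to the spectral theorem and the elementary rules of calculus are used.

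**Keywords:** derivative of eigenvectors, normalized cuts, simple eigenvalue, rank-one update

## 1 Introduction

Finding the solution of an equation is one task, and showing that a known solution varies smoothly is another. The implicit function theorem does both at once. For a symmetric eigenproblem the first task is already done, since the spectral theorem provides all the eigenvalues, in order, for every value of the data. One may hope that the second task alone has a simpler answer.

The question matters for Normalized Cut (Ncut) [15], which reads a segmentation from a generalized eigenvector of a weight matrix $W$. Cour-Shi [4] train $W$ by gradient descent on this eigenvector; see also [3]. Their method rests on one theorem [4, Theorem 4.1]: the $p^{th}$ eigenpair is smooth in $W$, and its derivative has an exact expression involving a pseudo-inverse.

There are three standard routes to such a result. Rosenbloom [14], Magnus [12] and Cour-Shi [4] apply the implicit function theorem to the eigenvector and eigenvalue together. The shortest version we know is Kloeckner's account [8] of Rosenbloom's proof. Lax [11] and Castillo-Zaballa [2] apply it to the characteristic polynomial, and recover the eigenvector from minors. Kato [6] integrates the resolvent around the eigenvalue. Greenbaum-Li-Overton [5] survey the subject, and add an implicit function proof by block diagonalization. Each of these arguments produces *some* smooth eigenpair near a given matrix. One must still check that it is the $p^{th}$ one, and then compute its derivative.

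We work with the $p^{th}$ eigenpair $(X,\lambda)$ from the start, and prove two implications:

$$\lambda\in C^k\ \Longrightarrow\ X\in C^k,\qquad\qquad X,\lambda\in C^k\ \Longrightarrow\ \lambda\in C^{k+1}.$$

Each is read off from one identity. Since $\lambda$ is continuous, smoothness follows.

Both identities have a history. The first makes a singular matrix invertible by adding a rank-one term. This device is known as Schmidt's lemma [17]. Pan-Qian [13] and Sifuentes-Gimbutas-Greengard [16] use it to compute null vectors, and the invertibility criterion appears in [2, Proposition 3.3]. The second is the integral Hellmann-Feynman identity of Kim-Parr [7]. Deriving the first derivative of an eigenvalue from mere continuity of the eigenvector is also classical; see Lancaster [10] and Kong-Zettl [9], and Brustad [1] for related results on symmetric matrices. Our contribution is to combine the two identities into a complete proof, using the sign convention of [4] as the rank-one term. We do not know of an earlier proof along these lines.

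Sec. 2 gives the formula for the eigenvector, and Sec. 3 states the theorem. Sec. 4 works through an example, Sec. 5 compares the proof with earlier ones, and Sec. 6 concludes. The appendix contains the entire proof, which uses no result from the works just cited.

## 2 Encoding the Ncut Eigenvector with a Linear System

**Definitions** Let $S_n$ be the space of real symmetric $n\times n$ matrices, let $D_W=\mathrm{diag}(W\mathbf 1)$, and let $U$ be the open set $\{W\in S_n: D_W>0\}$. Entries of $W$ may be negative. For $W\in U$, the spectral theorem applied to $D_W^{-1/2}WD_W^{-1/2}$ shows that $WX=\lambda D_WX$ has real eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, with a $D_W$-orthonormal basis of eigenvectors. Fix an index $p$ and a *polarity vector* $Y\in\mathbb R^n$. As in [4], put

$$S_n^{p,Y}=\{W\in U:\ \lambda_p\text{ is simple and }\ker(W-\lambda_pD_W)\cap Y^\perp=\{0\}\}.$$

For $W$ in this set, $X_p[W]$ is the unique eigenvector for $\lambda_p$ with Euclidean norm $1$ and $Y^TX_p>0$. We abbreviate

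$$D=D_W,\qquad \lambda=\lambda_p,\qquad X=X_p,\qquad A=W-\lambda D,\qquad M=A+YY^T.$$

A tilde marks the same objects for a second matrix $\tilde W$. The Moore-Penrose pseudo-inverse is written $A^\dagger$, so $A^\dagger A$ is the orthogonal projection onto $(\ker A)^\perp$.

**Proposition 2.1 (Continuity of the eigenvalue)** *The function $\lambda$ is continuous on $U$.*

This is classical and goes back to Weyl [18]. The appendix includes the usual dimension count.

**Proposition 2.2 (A global formula for the eigenvector)** *We have $S_n^{p,Y}=\{W\in U:\det M\ne0\}$, and on this set*

$$X=\frac{M^{-1}Y}{\|M^{-1}Y\|}.\tag{1}$$

The proof, in the appendix, comes from the relation $MX=(Y^TX)\,Y$. Thus one determinant expresses both the simplicity and the polarity conditions, and Eq. 1 has the correct sign everywhere.

## 3 Differentiating the Eigenpair

We now state Theorem 4.1 of Cour-Shi [4].

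**Theorem 3.1 (Smoothness and derivative of the Ncut eigenpair)** *The set $S_n^{p,Y}$ is open in $S_n$, and $X_p$ and $\lambda_p$ are $C^\infty$ functions on it. Along every $C^1$ path $W(t)$ in this set,*

$$\frac{dX_p}{dt}=-(W-\lambda_pD_W)^\dagger\Big(W'-\lambda_pD_W'-\frac{d\lambda_p}{dt}D_W\Big)X_p,\tag{2}$$

$$\frac{d\lambda_p}{dt}=\frac{X_p^T(W'-\lambda_pD_W')X_p}{X_p^TD_WX_p}.\tag{3}$$

The proof in the appendix runs as follows:

1. By Eq. 1, $X$ is as smooth as $\lambda$. In particular, it is continuous.
2. The identity $X^T(\tilde A-A)\tilde X=0$ gives the difference quotient of $\lambda$ exactly, and its limit is Eq. 3.
3. Eq. 3 has no derivative of $X$ or $\lambda$ on its right side, so $\lambda\in C^k$ implies $\lambda\in C^{k+1}$.
4. Differentiating $AX=0$ gives Eq. 2.

The version for **standard eigenvectors**, also noted in [4], has the same proof. One takes $U=S_n$ and $D=\tilde D=I$, and replaces the derivatives of $D$ by zero.

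## 4 Example

Consider a two-node graph with a self-loop of weight $t>-1$. With $p=2$ and $Y=(1,0)^T$,

$$W=\begin{pmatrix}t&1\\1&0\end{pmatrix},\qquad \lambda=-\frac1{1+t},\qquad M=\begin{pmatrix}2+t&1\\1&\frac1{1+t}\end{pmatrix},\qquad M^{-1}Y=\begin{pmatrix}1\\-1-t\end{pmatrix}.$$

At $t=0$ we have $X=(1,-1)^T/\sqrt2$, $D=I$ and $W'-\lambda D'=\mathrm{diag}(2,0)$. Eq. 3 gives $\lambda'=1$. Since $A^\dagger=\frac14\mathbf 1\mathbf 1^T$, Eq. 2 gives $X'=-(1,1)^T/(2\sqrt2)$. Both values agree with direct differentiation of $\lambda$ and of Eq. 1.

## 5 Comparison with Implicit Function Proofs

The shortest earlier arguments prove the existence of a local smooth branch. The table lists what is needed to carry them to the full statement of Theorem 3.1.

| Task | Joint system [4, 8, 12, 14] | Characteristic polynomial [2, 11] | This paper |
|---|---|---|---|
| Nondegeneracy | Jacobian of size $n+1$ | simple root, and a nonzero minor | kernel of $M$ |
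| Constructing a smooth branch | implicit function theorem in $n+1$ unknowns | scalar implicit function theorem, then a local choice of minor | not needed |
| Showing that the branch has index $p$, stays simple and has the right sign | separate argument | separate argument | not needed |
| Eq. 3 | computed afterwards | computed afterwards | is itself the proof of differentiability |
| Higher derivatives | inside the cited theorem | inside the cited theorem | one-sentence induction |

Two steps are common to all three columns. Each needs Proposition 2.1 or a substitute, because the theorem concerns the $p^{th}$ eigenvalue. Each ends with the same short derivation of Eq. 2.

Of our remaining steps, the kernel computation takes the place of the nondegeneracy check, and the difference quotient takes the place of the usual computation of $\lambda'$. The net effect is that the implicit function theorem and the matching of branches are replaced by Eq. 1 and one sentence of induction.

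That induction is the familiar one which ends textbook proofs of the implicit function theorem. The harder parts of that theorem are not being reproved here. There is no solution to construct, no local uniqueness to establish, and no remainder to estimate. The contour integral route [5, 6] also avoids implicit functions, but it relies on the residue theorem and still requires the matching of branches.

The earlier methods do reach further, since they give analyticity and apply to nonsymmetric matrices. Theorem 3.1 asserts neither, and we make no claim about them.

## 6 Conclusion

The polarity vector was introduced in [4] to remove a sign ambiguity. It also describes the domain of the Ncut eigenvector by one determinant, and gives the eigenvector by one linear system. Once this is seen, the calculation that produces the derivative of the eigenvalue proves that the eigenpair has derivatives of every order.

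## 7 Appendix

**Proof of Proposition 2.1** Let $R_W(Z)=Z^TWZ/Z^TDZ$. Expanding in eigenvectors shows that $R_W\ge\lambda$ on the span of the first $p$ eigenvectors for $W$, and that $R_{\tilde W}\le\tilde\lambda$ on the span of the last $n-p+1$ eigenvectors for $\tilde W$. The dimensions add up to $n+1$, so the two spans share a unit vector $Z$, and $\lambda-\tilde\lambda\le R_W(Z)-R_{\tilde W}(Z)$. Exchanging $W$ and $\tilde W$, we get

$$|\lambda-\tilde\lambda|\le\max_{\|Z\|=1}|R_W(Z)-R_{\tilde W}(Z)|.$$

This tends to $0$ as $\tilde W\to W$, because $R$ is jointly continuous and the unit sphere is compact. $\square$

**Proof of Proposition 2.2** If $M$ is invertible, then $\ker A\cap Y^\perp\subset\ker M=\{0\}$. This forces $\dim\ker A\le1$, so $\lambda$ is simple and $W\in S_n^{p,Y}$.

Conversely, let $W\in S_n^{p,Y}$. Then $MX=cY$ with $c=Y^TX>0$. If $MZ=0$, symmetry gives $c\,Y^TZ=X^TMZ=0$. Hence $Z\in Y^\perp$ and $AZ=MZ=0$, so $Z=0$. Thus $M$ is invertible and $X=cM^{-1}Y$. Since $c>0$ and $\|X\|=1$, this is Eq. 1. $\square$

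**Proof of Theorem 3.1** Since $\lambda$ is continuous, $S_n^{p,Y}=\{W\in U:\det M\neq0\}$ is open. On this set, Eq. 1 and Cramer's rule show that $X$ is $C^k$ whenever $\lambda$ is $C^k$. In particular, $X$ is continuous.

Fix $H\in S_n$ and let $\tilde W=W+tH$, with $t\neq0$ small. From $X^TA=0$ and $\tilde A\tilde X=0$,

$$0=X^T(\tilde A-A)\tilde X=t\,X^T(H-\lambda D_H)\tilde X-(\tilde\lambda-\lambda)\,X^T\tilde D\tilde X.$$

As $t\to0$ we have $\tilde X\to X$ and $X^T\tilde D\tilde X\to X^TDX>0$. So the directional derivative of $\lambda$ exists, and

$$\partial_H\lambda=\lim_{t\to0}\frac{\tilde\lambda-\lambda}{t}=\frac{X^T(H-\lambda D_H)X}{X^TDX}.\tag{4}$$

If $\lambda$ is $C^k$, then so is $X$, and by Eq. 4 so is every partial derivative of $\lambda$, which makes $\lambda$ of class $C^{k+1}$. Starting from $k=0$, we conclude that $\lambda$ and $X$ are $C^\infty$.

Along a $C^1$ path, the chain rule and Eq. 4 with $H=W'$ give Eq. 3. Differentiating $AX=0$ and $X^TX=1$ gives $AX'=-A'X$ and $X'\in X^\perp=(\ker A)^\perp$. Therefore

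$$X'=A^\dagger AX'=-A^\dagger A'X,$$

which is Eq. 2, since $A'=W'-\lambda D'-\lambda'D$. $\square$
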